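# Near-Minimax Roll-outs for Time-Homogeneous Interference on Every Known Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Roll-outs under interference are usually analyzed by choosing a functional form for the spillovers. We show that a suitably randomized roll-out to full launch makes this choice unnecessary. We assume a known network, bounded outcomes, and treatment responses that have finite memory and do not depend on calendar time. Responses are otherwise arbitrary, and untreated outcomes may vary arbitrarily across units and periods.

With logarithmically many periods and at most logarithmic memory, we determine the minimax risk for the total treatment effect on *every* network, up to polylogarithmic factors. It is $\kappa/N$, where $\kappa$ is the value of a convex program, and the lower bound already holds for linear interference. On graphs of degree $D$, this replaces the single-period worst-case rate $D^2/N$ by $D/N$, up to the same factors. For responses of bounded variation and any fixed number $T<D$ of periods, the worst-case rate is exactly $D^{1+1/T}/N$ once $N\ge 3D^{1+1/T}$. We also quantify the cost of fixing the roll-out before the network is known.

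## 1 Introduction

Online platforms release new features in stages, and they run experiments to learn what a full launch will do. Two obstacles stand in the way. Comparing treated and untreated units is biased by interference, and comparing outcomes before and after the launch is biased by everything else that changed in the meantime.

Boyarsky, Namkoong and Pouget-Abadie (2023) proposed using the intermediate stages of a roll-out to select and fit a model of interference. Their guarantees require the selected linear model to be correct. They leave open how to handle misspecification, how to choose the schedule, and what to do when effects take time to settle. Behind these questions is a more basic one: how much information does a roll-out add when no functional form can be trusted?

We answer this question for a known network and time-homogeneous responses. Our starting point is an identity. *If every neighbor of a unit starts treatment one period later, that unit's cumulative outcome falls by exactly its total treatment effect.* This holds for any nonlinearity, any finite carryover and any baseline. It turns the total effect of treatment into the direct effect of a delay.

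The advantage of delays is that they add. In a single period, two overlapping neighborhoods cannot be fully treated and fully untreated at once. In a roll-out, each can be delayed or not, whatever happens to the other. We build three results on this observation.

1. **Every network.** With logarithmically many periods and at most logarithmic memory, the minimax risk is $\kappa/N$ up to polylogarithmic factors (Theorem 1). The upper bound allows arbitrary bounded responses. The lower bound uses linear responses and allows adaptive, reversible experiments. Linearity, adaptivity and reversibility are therefore worth at most polylogarithmic factors at this horizon.
2. **Every fixed number of periods.** For responses of bounded variation, we find the exact worst-case order of the risk (Theorem 2). In a market with at most $\Delta$ bidders per auction, uniformly consistent estimation is possible if and only if $T\ge\Delta$.
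3. **Networks chosen afterwards.** A single Bernoulli roll-out supports unbiased estimation on all networks at once. On graphs, for fixed $T$ and fixed memory, designs that ignore the network tolerate degrees of order $T^2\log N$ and no more (Theorem 3).

Section 2 gives the model and the identity. Section 3 presents the main design, Section 4 studies short roll-outs and unknown networks, and Section 5 discusses the assumptions. The remaining proofs are in the appendix.

### Related work

The closest work concerns single-period experiments under arbitrary neighborhood interference. The conflict graph design of Kandiros et al. (2024) has variance $O(\lambda_{\max}(G^2)/N)$, where $G^2$ is the two-hop graph. This is $O(D^2/N)$ at degree $D$. Kandiros, Harshaw and Sävje (2026) give upper and lower minimax bounds that can differ polynomially, and conjecture that sharper analyses are computationally hard. Cluster randomization attains $D/N$ on graphs of restricted growth (Ugander and Yin, 2023; Karwa and Airoldi, 2026). We need no growth condition, but we use several periods and time homogeneity. Karwa and Airoldi also show that not knowing the clusters at the design stage can be exponentially costly. Theorem 3 shows how additional periods reduce this cost.

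Cortez, Eichhorn and Yu (2022) and Cortez-Rodriguez, Eichhorn and Yu (2025) use roll-outs for polynomial extrapolation. They need neither the network nor a full launch, but assume low-order interactions and no time trend. Watson et al. (2026) point out that period effects absorb global spillovers in stepped-wedge trials. Jia, Kallus and Yu (2023) treat network and temporal interference using clustered switchbacks, which withdraw treatment repeatedly.

Several of our tools are borrowed. Sampling compatible focal units follows the conflict graph design, and estimating direct effects amid interference follows Sävje, Aronow and Hudgens (2021). The lower bounds use the greedy covering argument of Lovász (1975) and a random-threshold device from the coordinated attack problem (Varghese and Lynch, 1996). The schedule in Theorem 3 discretizes the classical density of least Fisher information on an interval.

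## 2 Setting

There are $N\ge3$ outcome units and $n$ treatment units. Outcome unit $i$ has a nonempty neighborhood $\mathcal G(i)\subseteq[n]$. Write
$$M_j=\{i:j\in\mathcal G(i)\},\qquad d=\max_i|\mathcal G(i)|,\qquad \Delta=\max_j|M_j|.$$
An ordinary graph of maximum degree $D$ is the case $n=N$ with closed neighborhoods, so that $d=\Delta=D+1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Let $z^t\in\{0,1\}^n$ be the assignment in period $t$, with $z^t=\mathbf 0$ for $t\le0$.

**Assumption 1 (Time-homogeneous neighborhood interference).** For a known $L\ge0$,
$$Y_i^t=\alpha_{i,t}+f_i(z^t,z^{t-1},\dots,z^{t-L}),$$
where $f_i$ depends only on coordinates in $\mathcal G(i)$, $f_i(\mathbf 0,\dots,\mathbf 0)=0$, and $|\alpha_{i,t}|,|f_i|\le B$.

The baselines $\alpha_{i,t}$ and responses $f_i$ are fixed, unknown and unrelated across units. The estimand is
$$\mathrm{TTE}=\frac1N\sum_{i=1}^N\tau_i,\qquad \tau_i=f_i(\mathbf 1,\dots,\mathbf 1).$$

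**Definition 1 (Experiments and roll-outs).** A *$T$-period experiment* chooses $Z^1,\dots,Z^T$ by any randomized, possibly adaptive, rule. It then sets $Z^t=\mathbf 1$ for $L$ further periods and observes outcomes up to $H=T+L$. It is a *roll-out* if $Z_j^t=1\{A_j\le t\}$ for start dates $A_j\in\{1,\dots,T+1\}$ drawn in advance.

Let $\mathcal R_T(\mathcal G)$ be the infimum, over $T$-period experiments and estimators, of the worst-case mean squared error under Assumption 1.

**Example 1 (Advertising auctions).** A platform changes reserve prices auction by auction and measures spend advertiser by advertiser. Then $\Delta$ is the largest number of bidders in an auction, which may be small. The number $d$ of auctions per advertiser may be enormous. If every two advertisers meet in some auction, no period can contain both a fully treated and a fully untreated advertiser.

All our estimators use only the cumulative outcomes $C_i=\sum_{t=1}^H Y_i^t$. Write $C_i(a)$ for the value under start dates $a$.

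**Lemma 1 (Delay identity).** *If $1\le a_j\le T$ and $a_j'=a_j+1$ for all $j\in\mathcal G(i)$, then $C_i(a)-C_i(a')=\tau_i$.*

*Proof.* Let $\phi_t$ be the value of $f_i$ in period $t$ under $a$. Under $a'$ the value is $\phi_{t-1}$. The baselines cancel, and the difference telescopes to $\phi_H-\phi_0=\tau_i$. ∎

## 3 Estimation on Every Network

The difficulty of a network will be measured by
$$\kappa(\mathcal G)=\min\Big\{\frac1N\sum_{i=1}^N\frac1{w_i}\ :\ w_i>0,\ \ \sum_{i\in M_j}w_i\le1\ \text{ for all } j\Big\}.\tag{1}$$
This is a convex program, and $1\le\kappa\le\Delta$. Put $\lambda=\log(2dN)$.

**Proposed method: random delays.** We sample a set $S$ of outcome units, called *probes*. Each probe $i$ adds a random delay $\xi_i$ to the start dates of its whole neighborhood, and we correlate $C_i$ with $\xi_i$.

Simply adding these delays is not enough. Many probes could recover the same statistic of the delays, such as a parity, and respond to it together. We therefore add noise that blurs each probe's view of the other delays. It produces the factor $(1+1/k)^{c-1}$ below.

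> **Algorithm 1 (Random-delay roll-out).**
>
> 1. Let $w$ solve (1) and let $k=\lceil2\lambda\rceil$. Put each $i$ in $S$ independently with probability $w_i$, and write $S_j=S\cap M_j$. If some $|S_j|>k$, reset $S=\emptyset$.
> 2. Draw a centered Gaussian vector $((\xi_i)_{i\in S},(X_j)_{j\le n})$ in which the $\xi_i$ are independent standard normals and
> $$\operatorname{Cov}(\xi_i,X_j)=1\{i\in S_j\},\qquad \operatorname{Cov}(X_j,X_{j'})=c\,(1+1/k)^{c-1},\quad c=|S_j\cap S_{j'}|.$$
> 3. Start unit $j$ at $A_j=\lceil X_j+T/2\rceil$, clipped to $[1,T+1]$.
> 4. With $\chi(x)=-2e^{-1/8}\sinh(x/2)$, return
> $$\widehat{\mathrm{TTE}}=\frac1N\sum_{i\in S}\frac{\chi(\xi_i)\,C_i}{w_i}.$$

**Theorem 1.** *Under Assumption 1, for every network and every $T\ge9\lambda$,*
$$\frac{1}{8H^2(1+\log\Delta)}\cdot\frac{B^2\kappa(\mathcal G)}{N}\ \le\ \mathcal R_T(\mathcal G)\ \lesssim\ H^2\lambda^3\cdot\frac{B^2\kappa(\mathcal G)}{N}.$$
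*Algorithm 1 attains the upper bound. The lower bound holds for every $T\ge1$, even if each $f_i$ is a unit-specific multiple of the current treatment of a single neighbor.*

When $T$ and $L$ are $O(\lambda)$, the two bounds differ by a power of $\log(2dN)$. Up to that factor, the hardest interference on any network is the kind in which each unit responds linearly to one neighbor. In Example 1, the risk is then at most $B^2\Delta/N$ up to logarithms, and $d$ enters only through those logarithms.

## 4 The Value of Periods and of Network Knowledge

### 4.1 Roll-outs with Few Periods

Many roll-outs have only a handful of stages. Under a regularity condition, we can determine what each stage contributes.

**Assumption 2 (Bounded variation).** For every coordinatewise increasing sequence of histories $x_0\le x_1\le\cdots$, we have $\sum_r|f_i(x_r)-f_i(x_{r-1})|\le B$.

This covers all monotone responses bounded by $B$, including thresholds. It also covers polynomials of any degree whose coefficients have absolute sum at most $B$. Write $\mathcal R^{\rm BV}_T$ for the minimax risk under both assumptions.

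Here coin flips can replace the Gaussian delays. Sample probes $S$ with inclusion probabilities $\pi_i$ so that $|S_j|\le T$ for all $j$. If $T\ge\Delta$, take $S=[N]$, and otherwise use Lemma 3 of the appendix. Draw $s$ uniformly from $[1/4,3/4]$, and then independent $g_i\sim\mathrm{Bernoulli}(s)$. Set
$$A_j=1+\sum_{i\in S_j}g_i,\qquad \widehat{\mathrm{TTE}}=\frac1N\sum_{i\in S}\frac{s-g_i}{s(1-s)}\cdot\frac{C_i}{\pi_i}.\tag{2}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $T\ge1$.*

*(a) On every network, the estimator (2) is unbiased, with variance $\lesssim B^2H^2d^{1/T}\kappa/N$. If $T\ge\Delta$, its variance is at most $24B^2H^2/N$.*

*(b) For all $N$, $d$ and $\Delta>T$, some network with degrees bounded by $d$ and $\Delta$ has*
$$\mathcal R_T^{\rm BV}(\mathcal G)\gtrsim\frac{B^2}{H^3}\min\Big\{1,\frac{\Delta\, d^{1/T}}N\Big\}.$$

**Corollary 1.** *Fix $T$, $L$ and $B$.*

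*(a) If $D>T$ and $N\ge3D^{1+1/T}$, the largest value of $\mathcal R_T^{\rm BV}$ over graphs of maximum degree at most $D$ is of order $D^{1+1/T}/N$.*

*(b) Fix $\Delta$ and leave $d$ unrestricted. The supremum of $\mathcal R_T^{\rm BV}$ over networks tends to zero as $N\to\infty$ if and only if $T\ge\Delta$.*

Independent repetitions of a single-period design only divide its variance by $T$, whereas a roll-out changes the exponent of the degree. For instance, take Example 1 with $L=0$ and one auction for each pair of advertisers. No single-period experiment is consistent (Appendix C.3). Under Assumption 2, two periods give variance at most $96B^2/N$.

### 4.2 Roll-outs That Ignore the Network

A platform may have to fix its roll-out before the analyst has constructed a network. Let
$$q(t)=\frac2{T+1}\sin^2\frac{\pi t}{T+1}\quad(0\le t\le T+1),\qquad u(t)=\frac{q(t)-q(t-1)}{q(t)+q(t-1)}\quad(1\le t\le T+1).$$
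Draw independent start dates with $\mathbb P(A_j=t)=(q(t)+q(t-1))/2$. Once the network is available, compute
$$\widehat{\mathrm{TTE}}=\frac1N\sum_iW_iC_i,\qquad W_i=\prod_{j\in\mathcal G(i)}(1+u(A_j))-\prod_{j\in\mathcal G(i)}(1-u(A_j)).\tag{3}$$
For $T=1$ and $L=0$, this is the Horvitz–Thompson estimator.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) On every network, the estimator (3) is unbiased, with variance at most*
$$160\,B^2\,\frac{H^2}{T^2}\cdot\frac{d\Delta}{N}\,e^{10d/T^2}.$$

*(b) Suppose that $n=N$, that $d$ divides $N$, and that $d\ge8T^2\log(8NT)$. Take any $T$-period experiment designed without the network, and any estimator, which may use the network. Its worst-case mean squared error over disjoint unions of $d$-cliques is at least $B^2/(32H^2)$.*

When $L\le T$, about $\sqrt d$ periods thus remove the exponential cost of independent assignment.

## 5 Discussion

### 5.1 Practical Considerations

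**Competing networks.** Assumption 1 remains true when edges are added. If one of several candidate networks is correct, their union can be used, and its $\kappa$ is at most the sum of their values of $\Delta$.

**Approximate models.** Suppose that all potential outcomes are within $\delta$ of a model satisfying Assumption 1. The output of Algorithm 1 then changes by at most $H\delta N^{-1}\sum_{i\in S}|\chi(\xi_i)|/w_i$. Since $\kappa\le N$, this has root mean square at most $2H\delta$. In particular, a stable autoregression in a unit's own outcome is accommodated by taking $L=O(\log N)$.

**Limitations.** Our designs proceed to full launch, so they do not extrapolate from a roll-out stopped at 50%. Time homogeneity is essential to Lemma 1. The logarithmic factors in Theorem 1 are large, and we do not claim that Algorithm 1 improves on existing designs at moderate degrees. We also make no claim about the running time of the sampling scheme in Lemma 3.

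### 5.2 Future Directions

It remains to find the exact logarithmic factors in Theorem 1, and to decide whether Theorem 2(a) holds without bounded variation. A central limit theorem would give shorter confidence intervals than those obtained from our bounds by Chebyshev's inequality.

## A Proof of the Upper Bound in Theorem 1

### A.1 A Decorrelation Inequality

Fix $S$ with $|S_j|\le k$ for all $j$. Take independent standard normals $\xi_{l,U}$, indexed by $l\in S$ and $U\subseteq S\setminus\{l\}$, and set
$$\xi_l=\xi_{l,\emptyset},\qquad X_j=\sum_{l\in S_j}\ \sum_{U\subseteq S_j\setminus\{l\}}k^{-|U|/2}\,\xi_{l,U}.\tag{4}$$
By the binomial theorem, these variables have the covariances in Algorithm 1. In particular, $\operatorname{Var}X_j\le ek$.

**Lemma 2.** *For $i\in S$, let $F_i$ be a square-integrable function of $\xi_i$ and $(X_j)_{j\in\mathcal G(i)}$. Suppose that $F_i$ has conditional mean zero given all the $\xi_{l,U}$ other than $\xi_i$. Then*
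$$\mathbb E\Big(\sum_{i\in S}F_i\Big)^2\le5k^2\log_2N\sum_{i\in S}\mathbb EF_i^2 .$$

*Proof.* Let $\mathcal H$ be the Euclidean space with basis indexed by the pairs $(l,U)$. We use the Wiener–Itô expansion (Janson, 1997, Chapters 2 and 4). A square-integrable $F$ corresponds linearly to symmetric tensors $F^{(q)}\in\mathcal H^{\otimes q}$, which represent its Hermite components of degree $q$, and $\mathbb EF^2=\sum_q\|F^{(q)}\|^2$. If $F$ depends only on linear forms whose coefficient vectors lie in a subspace $V$, then $F^{(q)}\in V^{\otimes q}$.

Put $m=2k(k+1)+1\le5k^2$. Fix $q$ and let $x=\sum_iF_i^{(q)}$. It suffices to prove that
$$\|x\|^2\le m\log_2N\sum_i\|F_i^{(q)}\|^2.\tag{5}$$

*Low degrees.* By hypothesis, $F_i$ has no component on a product of Hermite polynomials that does not involve $\xi_i$. A product of degree $q$ involves at most $q$ of the $\xi_i$. Cauchy–Schwarz, applied to each coefficient, gives $\|x\|^2\le q\sum_i\|F_i^{(q)}\|^2$. This proves (5) when $q\le m\log_2N$.

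*Commuting projections.* Write $\mathcal H=\bigoplus_{l\in S}\mathcal H_l$ with $\mathcal H_l=\bigotimes_{i\in S\setminus\{l\}}\mathbb R^2$, where factor $i$ records whether $i\in U$. Let $v$ be the unit vector proportional to $(1,k^{-1/2})$. Define $\Pi_i$ to be the identity on $\mathcal H_i$, and on every other $\mathcal H_l$ to be the projection of factor $i$ onto $v$. These orthogonal projections commute. Let $P$ be the projection onto the coordinates with $|U|\le k-1$.

By (4), the coefficient vectors of $\xi_i$ and of $X_j$, $j\in\mathcal G(i)$, are fixed by both $\Pi_i$ and $P$. Hence $R_i=\Pi_i^{\otimes q}$ fixes $F_i^{(q)}$, and $P^{\otimes q}$ fixes $x$.

For $I\subseteq S$ with $|I|=m$, let $\Pi_I=\prod_{i\in I}\Pi_i$. A unit vector of $\mathcal H_l$ in its range has the form $v^{\otimes(I\setminus\{l\})}\otimes y$. Its squared coordinates define a law on $U$. Under this law, $|U\cap I|$ is binomial with at least $2k(k+1)$ trials and success probability $1/(k+1)$. Chebyshev's inequality gives $\mathbb P(|U|\le k-1)\le2k/(k+1)^2\le1/2$. Both $P$ and $\Pi_I$ preserve each $\mathcal H_l$, so
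$$\|\Pi_IP\|^2=\|P\Pi_I\|^2\le\tfrac12,\qquad\text{and hence}\qquad\|\Pi_I^{\otimes q}x\|^2\le2^{-q}\|x\|^2 .$$

*High degrees.* Every integer $\nu\ge0$ satisfies $\nu\le m-1+\binom\nu m$. Diagonalizing the $R_i$ simultaneously, we obtain
$$\sum_iR_i\preceq(m-1)\,\mathrm{Id}+\sum_{|I|=m}\Pi_I^{\otimes q}.$$
For $q>m\log_2N$, it follows that $\sum_i\|R_ix\|^2\le(m-1+N^m2^{-q})\|x\|^2\le m\|x\|^2$. Therefore
$$\|x\|^2=\sum_i\langle R_ix,F_i^{(q)}\rangle\le\sqrt m\,\|x\|\Big(\sum_i\|F_i^{(q)}\|^2\Big)^{1/2},$$
which gives (5). ∎

### A.2 The Risk of Algorithm 1

At most $dN$ of the sets $M_j$ are nonempty, and each has $\sum_{i\in M_j}w_i\le1$. Since $k\ge4$, the reset in step 1 has probability at most $dN/(k+1)!\le dNe^{-k}\le1/N$. It contributes at most $B^2/N$ to the risk.

Condition on a sample $S$ that is not reset, and let $i\in S$. Fix all Gaussian variables in (4) other than $\xi_i$, and write $C_i=\Gamma(\xi_i)$. If $\varphi$ is the standard normal density, then $\chi(x)\varphi(x)=\varphi(x+\frac12)-\varphi(x-\frac12)$. Hence
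$$\mu_i:=\mathbb E_{\xi_i}[\chi(\xi_i)C_i]=\mathbb E_{\xi_i}\big[\Gamma(\xi_i-\tfrac12)-\Gamma(\xi_i+\tfrac12)\big].$$

Suppose that $|X_j|<(T-1)/2$ for all $j\in\mathcal G(i)$. Then no start date in $\mathcal G(i)$ is clipped in either term, and Lemma 1 shows that the difference equals $\tau_i$. In every case it is within $3HB$ of $\tau_i$. Since $\lambda\ge\log6$, we have $k\le2.6\lambda$ and $(T-1)/2\ge4\lambda$. The exceptional event therefore has probability at most
$$2d\exp\big(-16\lambda^2/(2ek)\big)\le2de^{-\lambda}=1/N.$$
By Jensen's inequality, $\mathbb E(\mu_i-\tau_i)^2\le9H^2B^2/N$.

Let $F_i=\chi(\xi_i)C_i-\mu_i$. Because $\mu_i$ is a function of $(X_j-\xi_i)_{j\in\mathcal G(i)}$, Lemma 2 applies to the variables $F_i/w_i$. Moreover, $|C_i|\le2HB$ and $\mathbb E\chi(\xi_i)^2=4\sinh\frac14$, so $\mathbb EF_i^2\le5H^2B^2$. Now decompose
$$N(\widehat{\mathrm{TTE}}-\mathrm{TTE})=\sum_{i\in S}\frac{F_i}{w_i}+\sum_{i\in S}\frac{\mu_i-\tau_i}{w_i}+\Big(\sum_{i\in S}\frac{\tau_i}{w_i}-\sum_{i=1}^N\tau_i\Big).$$
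Given $S$, the first term has second moment at most $25k^2H^2B^2\log_2N\sum_{i\in S}w_i^{-2}$. By Cauchy–Schwarz, the second has second moment at most $9H^2B^2\sum_{i\in S}w_i^{-2}$.

Under independent sampling, $\mathbb E\sum_{i\in S}w_i^{-2}=N\kappa$, and the third term has second moment at most $B^2N\kappa$. Restricting to samples that are not reset only decreases these expectations. The risk is thus at most
$$3\big(25k^2H^2\log_2N+9H^2+1\big)\frac{B^2\kappa}N+\frac{B^2}N\ \lesssim\ H^2\lambda^3\,\frac{B^2\kappa}N.\qquad∎$$

## B Proofs of the Upper Bounds in Section 4

For a function of binary variables, $\partial_l$ denotes its value with coordinate $l$ set to one minus its value with that coordinate set to zero.

### B.1 Sampling the Probes

Deleting all overloaded probes from an independent sample can create a large variance, because one rare event may delete many probes at once. The next construction forbids such events first.

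**Lemma 3.** *For every $T\ge1$, there is a random $S\subseteq[N]$ such that $|S\cap M_j|\le T$ for all $j$. Its inclusion probabilities $\pi_i$ satisfy, for all $a\in\mathbb R^N$,*
$$\frac1N\sum_i\frac1{\pi_i}\le10\Big(1+\frac{e\,d^{1/T}\kappa}{T}\Big),\qquad\operatorname{Var}\Big(\sum_{i\in S}\frac{a_i}{\pi_i}\Big)\le5\sum_i\frac{a_i^2}{\pi_i}.$$

*Proof.* Let $w$ solve (1). Put $x_i=\min\{1,Tw_i/(ed^{1/T})\}$ and write $x^E=\prod_{i\in E}x_i$. Let $\mathcal E_0$ consist of all $(T+1)$-subsets of the sets $M_j$. Call a family $\mathcal E$ of sets of size at least two *admissible* if every member of $\mathcal E_0$ contains a member of $\mathcal E$, and
$$\sum_{E\in\mathcal E:\,E\supseteq U}x^{E\setminus U}\le1\tag{6}$$
for every singleton $U$. The family $\mathcal E_0$ is admissible, because its sums are at most $d\,(T/(ed^{1/T}))^T/T!\le1$.

Choose an admissible $\mathcal E$ that minimizes $\sum_{E\in\mathcal E}x^E$. Then (6) holds for *every* nonempty $U$. Indeed, if it failed for some $U$ with $|U|\ge2$, we could replace all members containing $U$ by $U$ itself. This would increase none of the singleton sums and would strictly decrease the objective.

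Let $R$ contain each $i$ independently with probability $p_i=x_i/8$. Obtain $S$ by deleting from $R$ the union of all members of $\mathcal E$ contained in $R$. Then $|S\cap M_j|\le T$. A union bound and (6) give $\pi_i\ge7p_i/8\ge x_i/10$, which proves the first inequality.

For the second, let $V=\sum_{i\in S}a_i/\pi_i$, $c_i=|a_i|/\pi_i$ and $c(E)=\sum_{i\in E}c_i$. Adding $l$ to $R$ changes the status of another unit only by completing a member of $\mathcal E$ that contains both. Hence
$$|\partial_lV|\le c_l+Q_l,\qquad Q_l=\sum_{E\ni l}c(E)\,1\{E\setminus\{l\}\subseteq R\}.$$
Expand $Q_l^2$ and use $2c(E)c(E')\le c(E)^2+c(E')^2$. Grouping the sets $E'$ by $U=E'\cap E$ and applying (6) gives
$$\mathbb EQ_l^2\le\sum_{E\ni l}c(E)^2p^{E\setminus\{l\}}\sum_{E'\ni l}p^{E'\setminus E}\le\sum_{E\ni l}2^{|E|-1}c(E)^2p^{E\setminus\{l\}}.$$
We have $c(E)^2\le|E|\sum_{i\in E}c_i^2$, and $r^24^{1-r}\le1$ for integers $r\ge2$. Therefore
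$$\sum_lp_l\,\mathbb EQ_l^2\le\sum_ip_ic_i^2\sum_{E\ni i}|E|^24^{1-|E|}x^{E\setminus\{i\}}\le\sum_ip_ic_i^2 .$$
The Efron–Stein inequality now yields
$$\operatorname{Var}V\le\sum_lp_l\,\mathbb E(\partial_lV)^2\le4\sum_ip_ic_i^2\le5\sum_ia_i^2/\pi_i.\qquad∎$$

### B.2 Proof of Theorem 2(a)

Condition on $S$ and $s$, and write $\chi_i=(s-g_i)/(s(1-s))$. Let $C_i^0$ be the cumulative outcome with $g_i$ set to zero. In that case all start dates in $\mathcal G(i)$ are at most $T$, so Lemma 1 gives $C_i=C_i^0-g_i\tau_i$. Checking the two values of $g_i$ shows that
$$\chi_iC_i=\tau_i+\chi_iK_i,\qquad K_i=C_i^0-(1-s)\tau_i .$$
The variable $K_i$ does not depend on $g_i$, so the estimator is unbiased. It is also a convex combination of two cumulative outcomes, so $\mathbb E\chi_i^2K_i^2\le\frac{16}3(2HB)^2$.

For $l\ne i$, averaging first over $g_i$ and $g_l$ gives $\mathbb E[\chi_iK_i\,\chi_lK_l]=\mathbb E[\partial_lC_i^0\,\partial_iC_l^0]$. Consequently,
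$$\mathbb E\Big(\sum_{i\in S}\frac{\chi_iK_i}{\pi_i}\Big)^2\le\sum_{i\in S}\frac1{\pi_i^2}\Big(\frac{64}3H^2B^2+\sum_l\mathbb E(\partial_lC_i^0)^2\Big).$$

Let $v_i(g)$ be the largest total variation of $C_i^0$ along an increasing chain from $\mathbf 0$ to $g$. Increasing $g$ decreases the treatment history in each period, so Assumption 2 gives $0\le v_i\le HB$. Extending a chain by one step shows that $|\partial_lC_i^0|\le\partial_lv_i\le HB$. By the Margulis–Russo formula,
$$\sum_l\mathbb E_s(\partial_lC_i^0)^2\le HB\sum_l\mathbb E_s\partial_lv_i=HB\,\frac{\mathrm d}{\mathrm ds}\mathbb E_sv_i .$$
The average of the right side over $s\in[1/4,3/4]$ is at most $2H^2B^2$.

The variance given $S$ is therefore at most $24H^2B^2N^{-2}\sum_{i\in S}\pi_i^{-2}$. This proves the claim for $S=[N]$. In general, Lemma 3 and the law of total variance give
$$\operatorname{Var}\widehat{\mathrm{TTE}}\le\frac{(24H^2+5)B^2}{N^2}\sum_i\frac1{\pi_i}\lesssim\frac{B^2H^2d^{1/T}\kappa}N.\qquad∎$$

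### B.3 Proof of Theorem 3(a)

The function $q$ is a probability mass function on $\{1,\dots,T\}$. Let $(V_j)_{j\in\mathcal G(i)}$ be independent draws from it. The two products in $W_i$ are the likelihood ratios of $V$ and of $V+\mathbf 1$ with respect to the design. By Lemma 1,
$$\mathbb E[W_iC_i]=\mathbb E[C_i(V)-C_i(V+\mathbf 1)]=\tau_i.$$

We have $\mathbb Eu(A_j)=0$ and
$$\rho:=\mathbb Eu(A_j)^2\le\sum_{t=1}^{T+1}\big(\sqrt{q(t)}-\sqrt{q(t-1)}\big)^2=2-2\cos\frac\pi{T+1}\le\frac{10}{T^2}.$$
By independence, $\mathbb EW_i^2=2(1+\rho)^{|\mathcal G(i)|}-2(1-\rho)^{|\mathcal G(i)|}\le4d\rho e^{d\rho}$.

In the Hoeffding decomposition with respect to the $A_j$, each nonempty set of coordinates occurs in at most $\Delta$ of the variables $W_iC_i$. Cauchy–Schwarz gives
$$\operatorname{Var}\sum_iW_iC_i\le\Delta\sum_i\operatorname{Var}(W_iC_i)\le16N\Delta H^2B^2d\rho e^{d\rho}.\qquad∎$$

## C Proofs of the Lower Bounds

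### C.1 Confounding with a Common Baseline

Let $I_1,\dots,I_K$ be disjoint blocks of outcome units. For each block $b$, let $h^b=(h_i)_{i\in I_b}$ be a random family of nondecreasing functions $\{0,1\}^n\to\{0,1\}$ with $h_i(\mathbf 0)=0$ and $h_i(\mathbf 1)=1$. The families are independent across blocks. Say that $h^b$ *agrees at $z$* if $h_i(z)$ is the same for all $i\in I_b$.

Consider models with $f_i=\theta_bh_i(z^t)$ on $I_b$, where $|\theta_b|\le B$, and with zero outcomes outside the blocks. They satisfy Assumptions 1 and 2 whenever each $h_i$ depends only on coordinates in $\mathcal G(i)$.

**Lemma 4.** *Suppose that, for each $b$ and any fixed $z^1,\dots,z^T$, the family $h^b$ agrees at all of them with probability at least $\eta$. Take any $T$-period experiment that is not told $h$, and any estimator, which may be told $h$. For some model of the above form, the mean squared error is at least*
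$$\frac{\eta B^2}{8H^2N^2}\sum_b|I_b|^2 .$$

*Proof.* Let $\varepsilon=B/(2H)$. Independently, draw $\theta_b$ uniformly from $\{\pm\varepsilon\}$ and $\gamma_{b,t}$ uniformly from $[-B,B]$. Set $\alpha_{i,t}=\gamma_{b,t}$ for $i\in I_b$. Let the data consist of $h$, the experimenter's random seed and all outcomes. Let $E_b$ be the event that $h^b$ agrees at $Z^1,\dots,Z^H$ and that the common outcomes $y_1,\dots,y_H$ of block $b$ lie in $[-B+\varepsilon,B-\varepsilon]$. This event is determined by the data.

Fix $h$, the seed and the parameters of the other blocks. On $E_b$, the data are then determined by $y$, and the common value $x_t$ of $h_i(Z^t)$ is a function of $y_1,\dots,y_{t-1}$. Neither this function nor the set of $y$ compatible with $E_b$ depends on $\theta_b$. A compatible $y$ occurs exactly when $\gamma_{b,t}=y_t-\theta_bx_t$ for all $t$. This triangular change of variables preserves volume and takes values in $[-B,B]^H$. So the law of the data restricted to $E_b$ is the same for all $\theta_b\in\{-\varepsilon,0,\varepsilon\}$.

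It follows that we may compute $\mathbb P(E_b)$ with $\theta_b=0$. In that case $h^b$ is independent of $(Z,\gamma_b)$. Agreement is automatic in the last $L$ periods, so
$$\mathbb P(E_b)\ge\eta\,(1-\varepsilon/B)^H\ge\eta/2.$$

It also follows that, on $E_b$, the posterior of $\theta$ is invariant under changing the sign of $\theta_b$. The coordinates for which $E_b$ occurs are thus conditionally uniform on $\{\pm\varepsilon\}$, and independent of each other and of the rest. Since $\mathrm{TTE}=N^{-1}\sum_b|I_b|\theta_b$, its posterior variance is at least $\varepsilon^2N^{-2}\sum_b|I_b|^21_{E_b}$. Taking expectations bounds the Bayes risk from below, and hence the maximum risk. ∎

### C.2 Proof of the Lower Bound in Theorem 1

Repeatedly choose a treatment unit $j_b$ for which $M_{j_b}$ contains the most unassigned outcome units, and assign those units to block $I_b$. Let $s_i$ be the size of the block containing $i$.

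For any $j$, list $M_j$ in order of assignment. When its $r$-th element from the end was assigned, at least $r$ elements of $M_j$ were available, so that element has $s_i\ge r$. Thus $\sum_{i\in M_j}1/s_i\le1+\log\Delta$. The weights $w_i=1/(s_i(1+\log\Delta))$ are therefore feasible in (1), and
$$N\kappa\le(1+\log\Delta)\sum_b|I_b|^2 .$$
Apply Lemma 4 with $h_i(z)=z_{j_b}$ for $i\in I_b$ and $\eta=1$. ∎

### C.3 Proof of Theorem 2(b) and Corollary 1

Let $r=T+1$ and $m\ge r$. Build a block with one treatment unit for each $r$-subset $J$ of $[m]$, and with $\beta=\lfloor\Delta/r\rfloor$ outcome units for each $v\in[m]$. The outcome units for $v$ have neighborhood $\{J:v\in J\}$. The two degrees are $\binom{m-1}T$ and $r\beta\le\Delta$.

Given an assignment $z$, call a set $U\subseteq[m]$ with $|U|\le r$ *untreated* if $z_J=0$ for all $J\supseteq U$. Define
$$\ell_v(z)=\min\{|U|:v\in U,\ U\text{ untreated}\},$$
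with value $r+1$ if there is no such set. The function $\ell_v$ is nondecreasing and depends only on the $z_J$ with $v\in J$. Moreover, $\ell_v(\mathbf 0)=1$ and $\ell_v(\mathbf 1)=r+1$.

Adding an element to an untreated set of size less than $r$ leaves it untreated. So $\ell_{v'}\le\ell_v+1$ when $\ell_v<r$, and the same inequality is trivial when $\ell_v\ge r$. Thus, at every $z$, any two of the values $\ell_v(z)$ differ by at most one.

Draw $\vartheta$ uniformly from $\{1,\dots,r\}$, and give the outcome units for $v$ the function $1\{\ell_v(z)>\vartheta\}$. Each $z$ produces disagreement for at most one value of $\vartheta$. Lemma 4 therefore applies with $\eta=1-T/r\ge1/(2H)$. The case $T=1$, $\Delta=2$, $m=N$ is the pairwise auction example of Section 4.1.

For Theorem 2(b), take $m=1+\max\{T,\lfloor Td^{1/T}/e\rfloor\}$. Then
$$\binom{m-1}T\le d,\qquad \frac{\Delta d^{1/T}}{4e}\le m\beta\le\Delta d^{1/T}.$$
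Use disjoint blocks, deleting outcome units from the last so that $N$ remain. Then $\sum_b|I_b|^2\ge\frac12N\min\{N,m\beta\}$, and the bound follows.

For Corollary 1(a), take $d=\Delta=D$ and regard both kinds of unit as vertices of one graph. A block has $\binom mr\le mD/r\le2m\beta$ treatment vertices, so it has at most $3m\beta\le N$ vertices in all. Use $\lfloor N/(3m\beta)\rfloor$ blocks and leave the other vertices isolated. Then $\sum_b|I_b|^2\ge Nm\beta/6$, which gives the lower bound. The upper bound is Theorem 2(a) with $d,\kappa\le D+1$.

Corollary 1(b) follows from Theorem 2(a) when $T\ge\Delta$, and from Theorem 2(b) with $d=N^T$ when $T<\Delta$. ∎

### C.4 Proof of Theorem 3(b)

Use a single block $I_1=[N]$. Draw a uniformly random partition into $d$-cliques and an independent uniform $\vartheta\in(0,1)$. Let $h_i(z)$ indicate that the treated fraction of $i$'s clique exceeds $\vartheta$. The functions $h_i$ determine the partition, so Lemma 4 covers estimators that use the network.

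Fix $z^1,\dots,z^T$. By Hoeffding's inequality for sampling without replacement, with probability at least $1-2NTe^{-d/(8T^2)}\ge3/4$, every clique's treated fraction is within $1/(4T)$ of the overall fraction in every period. With probability at least $1/2$, the threshold $\vartheta$ is farther than $1/(4T)$ from all $T$ overall fractions. When both events occur, the $h_i$ agree in every period. Lemma 4 with $\eta=1/4$ gives the bound $B^2/(32H^2)$. ∎
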